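# Regret Rates in Finite-State Sequential Packing and Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with expert advice when, as in sequential bin packing, the loss depends on a state driven by both the decisions and the outcomes. There are finitely many states, actions and outcomes, the dynamics are deterministic and known, and the forecaster observes everything. We show that a number $\alpha\in[1/2,1]$ is the exponent of the minimax regret of such a problem if and only if it is the limit of a computable sequence of rationals. Moreover, every sufficiently regular function between $\sqrt n$ and $n^{1-\varepsilon}$ is a minimax regret up to constant factors. Hannan consistency is equivalent to a weak form of synchronization, but no algorithm can tell whether it is achievable. This remains true if the only decision is when to open a new bin and the regret is promised to be either $O(\sqrt n)$ or linear. Finally, we prove that every algorithm for sequential bin packing has linear regret against constant-threshold strategies, which answers a question of György, Lugosi and Ottucsák.

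**Keywords:** on-line learning, prediction with expert advice, bin packing, minimax regret, undecidability

## 1. Introduction

In the classical problem of *prediction with expert advice*, the loss in a round is determined by the action and the outcome of that round. The regret against $N$ experts over $n$ rounds can then be kept to $O(\sqrt{n\ln N})$, see Cesa-Bianchi and Lugosi (2006). Finite games are well understood even when feedback is limited. Up to logarithmic factors their minimax regret is $0$, $\sqrt n$, $n^{2/3}$ or $n$, and the case that applies can be read off the matrices of the game (Bartók et al., 2014; Lattimore and Szepesvári, 2019).

György et al. (2010) introduced a problem of a different kind. In *sequential bin packing* one decides, before seeing the next item, whether to keep the open bin or replace it. The loss depends on a state, the free space in the bin, and every expert has a state of its own. They obtain regret of order $n^{2/3}\ln^{1/3}N$ by *synchronization*: copying an expert from the wrong state costs only a constant. They point out that the method applies to every control problem with this property. They also doubt that algorithms which do not synchronize could compete with the infinite class of constant-threshold experts, and leave this open.

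Their work raises a general question. Which problems with a state admit vanishing regret, and at what rates? We consider the simplest setting, in which the problem is given by a finite table of transitions and losses and there is full information. One might expect a short list of rates and a criterion for choosing among them. We show that neither exists.

Our main result identifies the possible exponents. Against a fixed number $N\ge2$ of experts, the minimax regret can be $n^{\alpha+o(1)}$, with $\alpha\in[1/2,1]$, exactly when $\alpha$ is a limit of a computable sequence of rationals. Against the constant actions, the same description holds on all of $[0,1]$ (Theorem 6). Rates such as $n^{\pi/4}$ and $\sqrt n\ln\ln n$ occur up to constant factors (Theorem 5), and so does $n/\ln n$.

We also show that synchronization, suitably weakened, is necessary and sufficient for consistency (Theorem 1). It cannot be tested, however, even for *packing problems*, where the only decision is when to replace a bin that has finitely many states. These problems exhibit every rate $n^{k/(k+1)}$ (Theorem 8), and it is undecidable whether their regret is $O(\sqrt n)$ or linear (Theorem 9). Lastly, we settle the question on constant-threshold experts (Theorem 11).

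The source of the complexity is that an oblivious adversary cannot see the coins of the forecaster. It plays against a probability distribution on the states, and such a distribution can store an unbounded amount of information. The work lies in forcing the forecaster to update this distribution in a prescribed way, while leaving it able to compete with arbitrary experts. This is hardest for packing problems, since opening a bin erases the state. There we split the distribution between two interleaved generations of bins, and let the adversary test one against the other.

In related work, Merhav et al. (2002) and Arora et al. (2012) treat losses with bounded memory. Emek et al. (2020) reduce problems in which experts can be "chased" to prediction with switching costs. Nakamura et al. (2026) use such a reduction for exponentially stable systems, and Xu (2026) shows that it is tight for linear systems under suitable assumptions. Bhatia and Sridharan (2020) give general sufficient conditions for learning with dynamics. Lattimore (2022) finds a continuum of rates in partial monitoring with infinitely many outcomes, and Ben-David et al. (2019) give an infinite learning problem whose learnability is independent of set theory. Our problems, in contrast, are finite tables.

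Several of our tools are borrowed. The encoding of computations by matrix products underlies the undecidability results for probabilistic automata and partially observed decision processes (Paz, 1971; Blondel and Canterini, 2003; Madani et al., 2003). The simulation of signed matrices by probabilistic automata goes back to Turakainen (1969), and jointly controlled coin flips to Aumann and Maschler (1995). The form of Theorem 6 follows the characterizations of invariants of subshifts by Hochman and Meyerovitch (2010) and Meyerovitch (2011).

A small problem already shows an unfamiliar rate.

**Example 1** *A player guesses a stream of bits, which the adversary cuts into words. It pays a unit fee at the end of each word, until it has once guessed a whole word correctly. Alternatively, it may leave for good in the first round, but then the adversary may fine it in every round. Short words are easy to guess and long words bring few fees. The worst length is about $\log_2 n$, and the minimax regret is of order $n/\ln n$ (see Example 2).*

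Section 2 contains the definitions, and Section 3 relates consistency to synchronization. The main results are in Sections 4 and 5. Section 6 deals with constant-threshold experts.

## 2. Setup

A *finite control problem* consists of finite sets $\mathcal S$, $\mathcal A$ and $\mathcal X$ of states, actions and outcomes, an initial state $s_0$, a transition function $\Phi:\mathcal S\times\mathcal A\times\mathcal X\to\mathcal S$, and a loss function $\ell(a,x\mid s)$ with rational values in $[0,1]$. The forecaster knows all of these. The forecaster and the experts, whom we jointly call *players*, interact as in Figure 1.

> **FINITE CONTROL PROBLEM WITH EXPERT ADVICE**
>
> **Initialization:** $\widehat s_0=s_{1,0}=\dots=s_{N,0}=s_0$.
>
> In round $t=1,2,\dots$:
>
> (a) the advice $f_{1,t},\dots,f_{N,t}\in\mathcal A$ is announced;
>
> (b) the forecaster picks $I_t\in\mathcal A$, possibly at random;
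>
> (c) the outcome $x_t\in\mathcal X$ is announced;
>
> (d) the forecaster loses $\ell(I_t,x_t\mid\widehat s_{t-1})$ and moves to $\widehat s_t=\Phi(\widehat s_{t-1},I_t,x_t)$. Expert $i$ does likewise, with action $f_{i,t}$ and state $s_{i,t-1}$.

Figure 1: The protocol.

The sequence of advice and outcomes is the *input*. It is arbitrary but fixed before the game starts, that is, the adversary is oblivious. Write $\widehat L_n$ and $L_{i,n}$ for the cumulative losses. The *minimax regret* is

$$R_n(N)=\inf_{\text{forecasters}}\ \sup_{\text{inputs}}\Big(\mathbb E\widehat L_n-\min_{i\le N}L_{i,n}\Big).$$

We write $R_n^{\rm c}$ for the same quantity when the experts are the $|\mathcal A|$ constant actions. Clearly $R_n^{\rm c}\le R_n(N)$ for $N\ge|\mathcal A|$. A forecaster is *Hannan consistent* if, for every infinite input, $\limsup_n(\widehat L_n-\min_iL_{i,n})/n\le0$ almost surely.

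A *packing problem* is a finite control problem with $\mathcal A=\{0,1\}$ and

$$\Phi(s,1,x)=\Phi(s_0,0,x),\qquad \ell(1,x\mid s)=\kappa(s)+\ell(0,x\mid s_0)\tag{1}$$

for some $\kappa\ge0$. Thus action 1 closes the bin at cost $\kappa(s)$ and puts the next outcome, or *item*, into an empty bin. Sequential bin packing with item sizes from a finite set of rationals is an example.

In our constructions we allow arbitrary rational losses. An increasing affine map brings them into $[0,1]$, preserves (1), and multiplies every regret by the same constant. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$. The constants may depend on the problem.

We use two known facts about $N\ge2$ experts whose losses are fixed in advance.

- **(E)** Suppose that there are at most $k$ rounds and the losses lie in an interval of length $b$. Drawing an expert in each round by exponential weights gives expected regret at most $b\sqrt{(k/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
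- **(S)** For $n$ rounds and losses in $[0,1]$, experts can be selected on-line so that the expected regret and the expected number of switches are both $O(\sqrt{n\ln N})$ (Kalai and Vempala, 2005; Geulen et al., 2010).

## 3. Synchronization

Fix $N$. A *configuration* is a vector $(\widehat s,s_1,\dots,s_N)$ of states. Call a set $W$ of configurations *synchronizing* if it contains the initial configuration and there is a function $V(m)=o(m)$ with the following property. For every $c\in W$, $i\le N$ and $m\ge1$, there is a forecaster which, started from $c$ on any input, is almost surely in $W$ after $m$ rounds and satisfies

$$\mathbb E\widehat L_m-L_{i,m}\le V(m).\tag{2}$$

The sufficiency part of the next theorem is the argument of György et al. (2010). Conditions in a similar spirit appear in approachability for stochastic games (Milman, 2006).

**Theorem 1** *A finite control problem has a Hannan consistent forecaster for $N$ experts if and only if it has a synchronizing set. In that case $R_n(N)=o(n)$.*

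**Proof** Let $W$ be synchronizing. Divide time into epochs, the $k$-th of which has $k$ segments of length $k$. In each epoch apply (E) afresh, with segments as rounds. During a segment, use the forecaster of (2) for the expert drawn. Given the past, the expected excess loss over any fixed expert in epoch $k$ is at most

$$k\sqrt{(k/2)\ln N}+kV(k)=o(k^2).$$

The first $K$ epochs last about $K^3/3$ rounds and an unfinished epoch contributes $O(K^2)$, so $R_n(N)=o(n)$. By the Hoeffding–Azuma inequality and the Borel–Cantelli lemma, the excess loss of the first $K$ epochs is almost surely within $O(K^{5/2}\sqrt{\ln K})$ of the sum of the conditional expectations. This proves consistency.

Conversely, take a consistent forecaster, and let $W$ consist of the configurations that it reaches with positive probability on some input. For each $c\in W$, fix a history of positive probability that leads to $c$. Let $\mathcal F_c$ be the continuation of the forecaster conditioned on this history. Then $\mathcal F_c$ stays in $W$ and is Hannan consistent from $c$.

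Fix $\varepsilon>0$ and an expert $i$. By Fatou's lemma, for every infinite input there is a $t\ge1$ at which $\mathcal F_c$ satisfies $\mathbb E\widehat L_t-L_{i,t}\le\varepsilon t$. This inequality depends only on the first $t$ rounds of the input. By König's lemma, the first such $t$ is at most some $M_\varepsilon$, uniformly in the input, in $c$ and in $i$.

Run $\mathcal F_c$ until this time, then start again from the current configuration with fresh randomness, and so on. Given the starting time and configuration of a stage, its length is determined by the input, and its expected excess loss is at most $\varepsilon$ times that length. An unfinished stage contributes at most $M_\varepsilon$. Hence the expected excess loss in $m$ rounds is at most $\varepsilon m+M_\varepsilon$. As $\varepsilon$ is arbitrary, $W$ is synchronizing. ■

## 4. The Possible Rates

We first build control problems whose regret is given by an explicit formula. Then we choose the ingredients of the formula.

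A *coin automaton* is a deterministic finite automaton that reads, in each step, a letter of an alphabet $\Sigma$ together with a bit. Each of its states has a rational *fee* in $[-1,1]$, and some states are *winning*. Feed it a word $w\in\Sigma^*$ and independent fair bits. Let $g(w)$ be the expected fee of the final state and $p(w)$ the probability that this state is winning. Put

$$\rho_n=\sup_{w\in\Sigma^*}\frac{\max\{g(w),0\}}{p(w)+(|w|+2)/n}.\tag{3}$$

**Lemma 2** *For every coin automaton there is a finite control problem with two actions and losses in $[-1,1]$ such that, for all $n\ge1$ and $N\ge2$,*

$$\frac{\rho_n-1}{2}\le R_n^{\rm c}\le2\rho_n\qquad\text{and}\qquad R_n^{\rm c}\le R_n(N)\le2\rho_n+\sqrt{2n\ln N}.$$

**Proof** The actions are 0 and 1. The outcomes are the pairs $(\sigma,y)\in\Sigma\times\{0,1\}$ and two further symbols, $\mathsf{end}$ and $\mathsf{fine}$. Round 1 has no loss. A player who takes action 0 in it is *out* forever, and one who takes action 1 is *in* forever. A player who is out loses 1 at each outcome $\mathsf{fine}$ and nothing otherwise.

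The later rounds are divided into *games*. A game starts with a decision round, whose outcome plays no role in the game, and lasts until the next outcome $\mathsf{end}$. This division depends only on the outcomes. In the decision round, a player who is in chooses to *play* (action 0) or to *pass* (action 1).

- If it plays, its own copy of the automaton is started. On outcome $(\sigma,y)$ and action $a$, the automaton reads $\sigma$ and the bit $a\oplus y$. The outcome $\mathsf{fine}$ is ignored. At $\mathsf{end}$ the player loses the fee of the current state, and it gains a permanent *license* if that state is winning.
- If it passes, then at $\mathsf{end}$ it loses 0 if it has a license and 1 if it has none.

There are no other losses. These rules need finitely many states.

*Upper bounds.* The forecaster goes in. To *imitate a pass* means to pass if licensed, and otherwise to play with independent fair actions. Let $w_j$ be the word of letters in the $j$-th completed game, and let $G_j$ indicate that the forecaster plays this game at random. Given the past and $G_j=1$, the game has expected loss $g(w_j)$ and brings a license with probability $p(w_j)$. No game is played at random once the license is won, so $\mathbb E\sum_jG_jp(w_j)\le1$. Also $\sum_j(|w_j|+2)\le n$. By (3), the expected loss of all imitated passes is

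$$\mathbb E\sum_jG_jg(w_j)\le\rho_n\,\mathbb E\sum_jG_j\Big(p(w_j)+\frac{|w_j|+2}{n}\Big)\le2\rho_n.\tag{4}$$

One constant expert is out and the other always passes, so both have nonnegative loss. Imitating a pass in every game therefore gives $R_n^{\rm c}\le2\rho_n$.

For arbitrary experts, define the *hypothetical loss* of an expert in a game as its true loss if it is in and plays, and as 0 otherwise. These losses lie in $[-1,1]$, and their sum is at most the expert's cumulative loss. Before each game, draw an expert by applying (E) to the hypothetical losses. If that expert plays, copy its actions throughout the game. Otherwise imitate a pass. The forecaster's loss equals the hypothetical loss of the experts drawn plus the loss of the imitated passes. The bound on $R_n(N)$ follows from (E) and (4).

*Lower bound.* Suppose that the forecaster goes out with probability at least $1/2$. If every outcome is $\mathsf{fine}$, its regret is at least $(n-1)/2$. This suffices, because $\rho_n\le n/2$.

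Suppose instead that it goes in with probability at least $1/2$. We may assume that some word $w$ has $g=g(w)>0$, since otherwise $\rho_n=0$ and a sequence of outcomes $(\sigma,0)$ gives regret zero. Put $p=p(w)$ and $k=\lceil n/(|w|+2)\rceil$. Present $k-1$ games with the word $w$, using independent fair bits $y$ drawn in advance. Use outcomes of the form $(\sigma,0)$ in all other rounds. The expert who is out loses nothing.

Whatever the forecaster does, the bits read by its automaton are independent and fair. Given the past, a game therefore has expected loss at least $g$ if the forecaster is in and unlicensed, and at least 0 otherwise. It brings a license with probability at most $p$. Hence the expected regret is at least

$$\frac g2\sum_{j=0}^{k-2}(1-p)^j\ \ge\ \frac12\Big(\frac{g}{p+1/k}-1\Big)\ \ge\ \frac12\Big(\frac{g}{p+(|w|+2)/n}-1\Big).$$

Here we used $g\le1$ and $\sum_{j<k}(1-p)^j\ge k/(1+kp)$, which follows from $(1-p)^k\le1/(1+kp)$. Some fixed choice of the bits $y$ gives at least this much regret. Take the supremum over $w$. ■

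**Example 2** *Let the automaton record whether all bits so far were 0. Let this state be winning, and let every fee be 1. Then $g(w)=1$ and $p(w)=2^{-|w|}$, so $R_n(N)\asymp\rho_n\asymp n/\ln n$ for fixed $N\ge2$. This is the problem of Example 1. By (4), the reachable configurations in which the forecaster is not out form a synchronizing set with $V(m)=2\rho_m+2$. So a Hannan consistent forecaster exists, although no forecaster has regret $O(n^{1-\varepsilon})$.*

To obtain other rates we let the automaton check a computation. Call $h:\Gamma^*\to\mathbb Z$ a *rational series* over a finite alphabet $\Gamma$ if

$$h(u)=\langle\mathbf r,M_u\mathbf v\rangle,\qquad M_{\gamma_1\cdots\gamma_k}=M_{\gamma_k}\cdots M_{\gamma_1},$$

for integer matrices $M_\gamma$ and integer vectors $\mathbf r,\mathbf v$. We need three standard observations.

1. Sums and pointwise products of rational series are rational series, by direct sums and Kronecker products.
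2. Finitely many series, and all their integer combinations, can be written with the same matrices and the same $\mathbf v$, so that only $\mathbf r$ varies. After adding a starting coordinate, we may take $\mathbf v$ to be the first basis vector $\mathbf e_1$.
3. Consider a deterministic finite automaton with an integer register $z$. In each step it replaces $z$ by an integer affine function of $z$ that depends on its state and the letter read. Its output is an integer affine function of $z$ that depends on the final state. This output is a rational series, since the vector $(\mathbf e_q,z\mathbf e_q)$, where $q$ is the state, evolves linearly.

**Lemma 3** *Consider a Turing machine with binary input $m\ge1$ which, if it halts, outputs two nonnegative integers $A_m,B_m$ in binary. There are rational series $Q\ge0$, $A$ and $B$ with the following properties.*

*(i) If $Q(u)=0$, then $(A(u),B(u))=(A_m,B_m)$ for some $m$ on which the machine halts.*

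*(ii) If the machine halts on $m$ in $T$ steps, then some $u$ of length $O((T+\ln m)^2)$ has $Q(u)=0$ and $(A(u),B(u))=(A_m,B_m)$.*

**Proof** We take the machine to have one tape. A *snapshot* is a stretch of the tape that begins and ends with an unscanned blank, with the scanned symbol tagged by the machine's state. Let $C^+$ be the successor of a nonhalting snapshot $C$ on the same stretch.

Let $\mathcal R$ be the set of words $C_0;C_1;\dots;C_T;$ with $T\ge1$ in which $C_0$ is an initial snapshot and $C_T$ is the only halting one. We write $C_T$ in a separate copy of the alphabet, so that it can be recognized from its first symbol. The set $\mathcal R$ is regular. A word in $\mathcal R$ records a true computation exactly when the strings

$$C_0^+;\dots;C_{T-1}^+;\qquad\text{and}\qquad C_1;\dots;C_T;$$

agree, with the two copies of the alphabet identified.

Each symbol of $C^+$ depends on at most three adjacent symbols of $C$. So both strings can be emitted by finite automata reading the word. Regard their symbols as distinct nonzero digits in a large base. By observation 3, the resulting numbers $\nu(u)$ and $\nu'(u)$ are rational series. So are the indicator of $\mathcal R$ and the two binary numbers $A(u),B(u)$ written in the last snapshot. Set

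$$Q(u)=\mathbb I_{\{u\notin\mathcal R\}}+(\nu(u)-\nu'(u))^2.$$

This vanishes exactly on records of halting computations, which gives (i). For (ii), use $T+1$ snapshots of a common length $O(T+\ln m)$. ■

**Lemma 4** *Let $\varphi(m)$, $m\ge1$, be nonnegative integers computable in time polynomial in the number of digits of $m$. Suppose that $\varphi(m)\le(1-\varepsilon)m$ for some $\varepsilon>0$ and all large $m$. Then there is a coin automaton with*

$$\rho_n\asymp\sup_{m\ge1}\frac{2^{\varphi(m)}}{1+2^m/n}.\tag{5}$$

**Proof** Put

$$A_m=m-\varphi(m)-\lfloor\log_2m\rfloor,\qquad B_m=m-\lfloor\log_2m\rfloor.$$

Choose $m_0$ such that $\varepsilon m/2\le A_m\le m$ for $m\ge m_0$. Apply Lemma 3 to a machine that outputs $(A_m,B_m)$ in polynomial time for $m\ge m_0$ and does not halt otherwise. Add two letters $\circ$ and $\bullet$, which $Q$, $A$ and $B$ ignore. The length $|u|$ and the number $|u|_\bullet$ of letters $\bullet$ are also rational series.

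Fix common matrices for the series $1$, $Q$, and all products of two factors from $A$, $B$, $|u|$, $|u|_\bullet$. Choose an integer $c\ge1$ such that every column of every matrix has $\ell_1$ norm at most $2^c$. Let $K=\lceil4c/\varepsilon\rceil$ and $H=c^2+K^2+1$, and define

$$h(u)=H\big(1-Q(u)\big)-\big(c|u|-A(u)\big)^2-\big(K|u|_\bullet-B(u)\big)^2.$$

This is an integer combination of the chosen series. Hence $h(u)=\langle\mathbf r,M_u\mathbf e_1\rangle$ with the same matrices, and the choice of $c$ is not circular.

The coin automaton reads its input in groups of $c+K$ steps. It takes the first letter of each group as the next letter of a word $u$. It stores a vector, initially $\mathbf e_1$, that is either $0$ or a signed basis vector. On the letter $\gamma$, it uses $c$ bits to move from $\pm\mathbf e_i$ to $\pm\operatorname{sgn}(M_\gamma(j,i))\mathbf e_j$ with probability $2^{-c}|M_\gamma(j,i)|$. With the remaining probability it moves to $0$, where it stays. The mean of the stored vector is thus $2^{-c|u|}M_u\mathbf e_1$.

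At the end of a group, the fee is the inner product of the stored vector with $\mathbf r/\|\mathbf r\|_\infty$. Inside a group the fee is 0. A state is winning if the other $K$ bits were all 0 in every group with letter $\bullet$. If $w$ consists of complete groups and spells $u$, then

$$g(w)=2^{-c|u|}h(u)/\|\mathbf r\|_\infty,\qquad p(w)=2^{-K|u|_\bullet},\qquad|w|=(c+K)|u|.$$

Suppose that $g(w)>0$. Then $1\le h(u)\le H$ and $Q(u)=0$. So for some $m\ge m_0$, the numbers $c|u|$ and $K|u|_\bullet$ are within $\sqrt H$ of $A_m$ and $B_m$, respectively. Up to constant factors independent of $w$,

$$g(w)\asymp m2^{\varphi(m)-m},\qquad p(w)\asymp m2^{-m},\qquad|w|+2\asymp m.$$

The term of $w$ in (3) is therefore within constant factors of the term of $m$ in (5).

Conversely, every large $m$ arises in this way. Take the word of Lemma 3(ii), whose length is $o(m)$. Append $\lfloor B_m/K\rfloor\le\varepsilon m/(4c)$ letters $\bullet$. Then append letters $\circ$ until the length is $\lfloor A_m/c\rfloor\ge\varepsilon m/(2c)-1$. The resulting word has $h(u)\ge H-c^2-K^2=1$.

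The finitely many omitted terms of (5) are bounded in $n$, while any fixed remaining term is bounded away from zero. So (5) holds. ■

We can now state the two main results on rates.

**Theorem 5** *Let $\psi$ be a positive, unbounded, nondecreasing function on the positive integers such that $\psi(n)/n$ is nonincreasing and $\psi(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Suppose that $\log_2\psi(2^m)$ can be computed, up to a bounded error, in time polynomial in the number of digits of $m$. Then there is a finite control problem with two actions for which*

$$R_n^{\rm c}\asymp\psi(n)\qquad\text{and}\qquad R_n^{\rm c}\le R_n(N)=O\big(\psi(n)+\sqrt{n\ln N}\big)\quad\text{for all }N\ge2.$$

*In particular, if $\psi(n)\ge\sqrt n$, then $R_n(N)\asymp\psi(n)$ for every fixed $N\ge2$.*

**Proof** Apply Lemma 4 with $\varphi(m)=\log_2\psi(2^m)+O(1)$. The two monotonicity assumptions give $\psi(2^m)\le\psi(n)\max\{1,2^m/n\}$, so every term of (5) is $O(\psi(n))$. A term with $n\le2^m\le2n$ is at least a constant times $\psi(n)$. Hence $\rho_n\asymp\psi(n)$, and Lemma 2 completes the proof. ■

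Say that a sequence $R_n$ has *exponent* $\alpha$ if $\ln\max\{1,R_n\}/\ln n\to\alpha$. A real number is *limit computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required.

**Theorem 6** *(i) A number $\alpha\in[0,1]$ is the exponent of $R_n^{\rm c}$ for some finite control problem if and only if it is limit computable.*

*(ii) Fix $N\ge2$. A number $\alpha\in[1/2,1]$ is the exponent of $R_n(N)$ for some finite control problem if and only if it is limit computable.*

**Proof** Both $R_n^{\rm c}$ and $R_n(N)$ are values of finite matrix games with rational entries, played between deterministic forecasters and inputs of length $n$. They can be computed from $n$ by linear programming. Their exponents, when they exist, are thus limit computable.

For the converse, Example 2 covers $\alpha=1$. Let $\alpha<1$ be the limit of rationals listed by a program. By truncation we may assume that they lie in $[0,1-\varepsilon]$ for a rational $\varepsilon>0$. Let $\alpha_m$ be the last one printed within $\lfloor\log_2m\rfloor$ steps, or 0 if there is none. Then $\varphi(m)=\lfloor\alpha_mm\rfloor$ satisfies the assumptions of Lemma 4, and $\varphi(m)/m\to\alpha$.

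For every $\beta\in(\alpha,1]$ we have $2^{\varphi(m)}=O(2^{\beta m})$, so (5) gives $\rho_n=O(n^\beta)$. The term $m=\lceil\log_2n\rceil$ gives $\rho_n\ge n^{\alpha-o(1)}$. Hence $\rho_n=n^{\alpha+o(1)}$, and both claims follow from Lemma 2. ■

**Remark 7** *(i) After a change at small $n$ where needed, Theorem 5 applies to $n^{\pi/4}$, $n^{2/3}\ln^{1/3}n$ and $\sqrt n\ln\ln n$.*

*(ii) A limit computable number need not be computable. Let $\mathcal K\subset\{1,2,\dots\}$ be the set of indices of the Turing machines that halt. By Theorem 6, a single finite table of transitions and losses has regret exponent $\frac12+\sum_{m\in\mathcal K}2^{-m-1}$.*

## 5. Packing Problems

The problems of Section 4 let the state remember earlier actions, most visibly through the license. In a packing problem, the state depends only on the *content* of the bin, that is, on the items that have arrived since it was opened. One may hope that this restriction restores a simple classification. We show that infinitely many rates remain, and that consistency is undecidable.

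In both constructions we describe the losses in terms of the content. A finite automaton can keep track of every property that we use.

**Theorem 8** *For every integer $k\ge1$ there is a packing problem with $R_n(N)\asymp n^{k/(k+1)}$ for all $N\ge2$.*

**Proof** The items are $0$, $\star$, and $a_j,b_j$ for $1\le j\le k$. A bin is *plain*, *exempt*, *$j$-trial* or *$j$-good*. Its status changes only by the following rules.

- An empty bin is plain. If its first item is $b_j$, it becomes $j$-trial.
- The item $a_i$ turns an $i$-trial bin into an $i$-good one. It turns $j$-trial and $j$-good bins with $j<i$ into plain ones.
- Overriding these rules, a bin is exempt forever once its content begins with $\star\star0$, or contains some $a_j$ immediately followed by an item other than $b_j$.

Every item arriving at a trial bin costs 1, and so does every item $a_j$ arriving at a plain bin. Everything else is free, including closing a bin.

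*Upper bound.* Losses are nonnegative, so it suffices to bound the forecaster's own loss. An *opportunity of rank $j$* is a round $t<n$ with $x_t=a_j$ after which the forecaster's bin is plain. After each opportunity the forecaster opens a new bin with probability $\eta\le1/2$. It opens bins at no other time.

Call an opportunity *genuine* if $x_{t+1}=b_j$, and *false* otherwise. After a false opportunity, the bin is kept and becomes exempt with probability at least $1/2$. So the expected number of false opportunities is at most 2.

Let $\mu_j$ be the expected number of opportunities of rank $j$. A bin opened after a genuine one is $j$-trial. It is kept at least until it becomes plain, which can happen only at an opportunity of higher rank or in round $n$. Therefore

$$\eta(\mu_j-2)\le1+\sum_{i>j}\mu_i.$$

By downward induction, $\sum_j\mu_j=O(\eta^{-k})$. The expected loss in plain bins is at most $\sum_j\mu_j+2$.

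Now consider trial bins. If a bin opened after a genuine opportunity is $j$-trial at a given time, then it was opened right after the most recent $a_j$. This has probability at most $\eta$ for each $j$. The expected number of bins opened after false opportunities is at most $2\eta$. Hence the expected loss in trial bins is at most $(k+2)\eta n$. Taking $\eta=n^{-1/(k+1)}$ gives total loss $O(n^{k/(k+1)})$.

*Lower bound.* For an integer $m\ge1$, define words by

$$w_0=0^m,\qquad w_j=(a_jb_jw_{j-1})^m.$$

Then $m^{j+1}\le|w_j|\le(3m)^{j+1}$, and $w_j$ contains $m^j$ items $a_1$. Choose $m\asymp n^{1/(k+1)}$ with $|w_k|+4\le n$. Present $\star\star0\,w_k$ or $\star\star\star0\,w_k$ with equal probabilities, followed by zeros.

One expert never opens a bin, and another opens a bin only in round 2. One of them gets an exempt bin and loses nothing. A bin started in any other round never becomes exempt. The forecaster acts in round 2 before it can tell the two sequences apart, so with probability at least $1/2$ it never holds an exempt bin.

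On this event, each of the $m^k$ items $a_1$ costs 1 unless it arrives at a good bin. A $j$-good bin has been on trial throughout a copy of $w_{j-1}$, at a cost of at least $m^j$. Each copy of $w_j$ is followed by some $a_i$ with $i>j$ or only by zeros. So the bin receives at most $m^j$ items $a_1$ while it is good. The loss is therefore at least the number of items $a_1$ that arrive at good bins, and also at least the number that do not. It is thus at least $m^k/2$, and $R_n(2)\ge m^k/4$. ■

**Theorem 9** *There are packing problems $P_1,P_2,\dots$ with the same states, items and transitions, and with losses computable from the index, such that the following holds.*

*(a) If the $m$-th Turing machine does not halt, then for every $N\ge2$ the problem $P_m$ has a Hannan consistent forecaster and $R_n(N)=O(\sqrt{n\ln N})$.*

*(b) If it halts, then $P_m$ has $R_n(2)\asymp n$, and no forecaster is Hannan consistent for two experts.*

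**Proof** Apply Lemma 3 to a machine that, on input $m$, simulates the $m$-th machine and outputs $(m,0)$ if that machine halts. Add a letter that $Q$ and $A$ ignore, and call the alphabet $\Gamma$. The series $1-Q-(A-m)^2$ is positive on some word if and only if the $m$-th machine halts. The added letter lets us take this word to have even length.

The series is an integer combination of $1,Q,A,A^2$, so its matrices and their dimension $d$ can be chosen independently of $m$. Scale the matrices and the vector $\mathbf r$ by positive rationals so that

$$\|M_\gamma\mathbf v\|_1\le\|\mathbf v\|_1\ \text{ for all }\mathbf v,\qquad\|\mathbf r\|_\infty\le1.$$

Then $g(u)=\langle\mathbf r,M_u\mathbf e_1\rangle$ has the sign of the series, and $|g(u)|\le1$. Introduce a new letter $\#$, and define affine maps of the $\ell_1$ unit ball into itself by

$$T_\gamma\mathbf v=M_\gamma\mathbf v\quad(\gamma\in\Gamma),\qquad T_\#\mathbf v=\mathbf e_1.$$

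*The problem.* There are four kinds of items:

- the symbol $\star$;
- *announcements* $\gamma\in\Gamma\cup\{\#\}$;
- *labels* $\mathbf z\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$;
- *tests* $(\gamma,\theta)$ with $\gamma\in\Gamma\cup\{\#\}$ and $\theta\in\{-1,1\}^d$.

A *period* consists of an announcement $\gamma$, then all $2d$ labels in a fixed order, then a test $(\gamma,\theta)$ with the same $\gamma$. A bin is *exempt* as long as its content is a prefix of $\star\star$ followed by periods. A bin is *labeled* $\mathbf z$ if its first item is $\mathbf z$. Thus a player chooses a label by the moment at which it opens a bin.

Items other than tests are free. A test after which the bin is still exempt is also free. In a bin labeled $\mathbf z$, the first test $(\gamma,\theta)$ and the second test $(\gamma',\theta')$ cost, respectively,

$$\langle\theta,\mathbf z\rangle\qquad\text{and}\qquad-\langle\theta',T_{\gamma'}\mathbf z\rangle+\mathbb I_{\{\gamma'=\#\}}\langle\mathbf r,\mathbf z\rangle.\tag{6}$$

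These costs lie in $[-1,1]$ and $[-2,2]$. Every other test is called *ordinary* and costs 1. Closing a labeled bin before its second test is called an *early closing* and costs 4. All other closings are free. Only $\mathbf r$ depends on $m$.

*Proof of (a).* Here $g\le0$. We give a rule that, started from any pair of states, follows a given expert with expected excess loss bounded by a constant at all times.

The first phase lasts as long as the expert's bin is exempt and the expert keeps it. Its length is determined by the input. During it the expert's losses are nonnegative, and the items follow the pattern of periods, apart from initial stars and possibly the last round.

The forecaster keeps its bin until a period begins, and numbers the periods $1,2,\dots$ from there. If their announcements are $\gamma_1,\gamma_2,\dots$, it sets

$$\mathbf v_0=0,\qquad\mathbf v_j=T_{\gamma_j}\mathbf v_{j-1}.$$

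It chooses "odd" or "even" by one fair coin. In each period $j$ of that parity, it draws a label with mean $\mathbf v_j$ and opens a new bin just before this label is due. Such a draw exists because $\|\mathbf v_j\|_1\le1$.

For $j\ge2$, the test $(\gamma_j,\theta_j)$ is equally likely to be the first test of a bin opened in period $j$ or the second test of a bin opened in period $j-1$. By (6), its expected cost is

$$\tfrac12\langle\theta_j,\mathbf v_j-T_{\gamma_j}\mathbf v_{j-1}\rangle+\tfrac12\mathbb I_{\{\gamma_j=\#\}}\langle\mathbf r,\mathbf v_{j-1}\rangle.$$

The first term vanishes. The second is at most 0, since $\mathbf v_{j-1}$ is either $0$ or of the form $M_u\mathbf e_1$. The only other losses in this phase come from at most two earlier tests, the first closing, and the last round. Their total is bounded.

In the second phase the forecaster copies the expert. Until the expert opens a bin, the expert's bin is not exempt, so all but at most two tests cost it 1. Over the same rounds, all but at most one test cost the forecaster at most 1. When the expert opens a bin, the forecaster pays at most 4 to do the same, and from then on their states agree. The excess loss in this phase is bounded as well.

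Thus the set of all configurations is synchronizing, and Theorem 1 gives consistency. For the rate, use the reduction of Emek et al. (2020): select experts by (S), and restart the rule with fresh randomness at every switch. Conditionally on the selections, each restart adds a constant to the expected loss. Hence $R_n(N)=O(\sqrt{n\ln N})$.

*Proof of (b).* Take $u$ of even length with $g(u)>0$, and put $l=|u|+1$. The input starts with $\star\star$ or $\star\star\star$, with equal probabilities. It continues with periods whose announcements $\gamma_1\gamma_2\cdots$ spell $\#u\#u\cdots$. Use the two experts from the proof of Theorem 8. One of them loses nothing. With probability at least $1/2$, the forecaster holds an exempt bin at none of the tests.

Define vectors by the backward recursion

$$\bar\theta_j=\begin{cases}-\mathbf r&\text{if }\gamma_{j+1}=\#,\\ M_{\gamma_{j+1}}^{\top}\bar\theta_{j+1}&\text{otherwise.}\end{cases}$$

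They lie in $[-1,1]^d$. If $\gamma_j=\#$, then $\bar\theta_j=-M_u^\top\mathbf r$, so $-\langle\bar\theta_j,\mathbf e_1\rangle=g(u)$. Draw the test vectors $\theta_j\in\{-1,1\}^d$ in advance and independently, with means $\bar\theta_j$.

The *nominal cost* of a labeled bin opened in period $j$ is the sum of the two costs in (6) for the tests of periods $j$ and $j+1$, whether or not the bin is kept that long. When the bin is opened, $\theta_j$ and $\theta_{j+1}$ are independent of all that the forecaster has seen. By the recursion, the conditional mean of the nominal cost is

$$g(u)\,\mathbb I_{\{\gamma_{j+1}=\#\}},$$

whichever label is chosen. A bin closed early costs at least its nominal cost plus 1. The bin that is open at time $n$ costs at least its nominal cost minus 3.

Call each of the following a *fault*: an early closing, an ordinary test, and the opening of a labeled bin in a period $j$ with $\gamma_{j+1}=\#$. Since $g(u)\le1$, we have shown that

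$$\mathbb E\widehat L_n\ge g(u)\,\mathbb E[\text{number of faults in the first }n\text{ rounds}]-3.\tag{7}$$

Suppose that the forecaster holds an exempt bin at none of the tests. We claim that any $2l$ consecutive periods contain a fault. If they contain no early closing and no ordinary test, then their tests are alternately first and second tests of labeled bins. So a labeled bin is opened in every period of one parity. Two of these $2l$ periods have $\gamma_{j+1}=\#$, and they are $l$ apart. As $l$ is odd, one of them has that parity, which proves the claim.

The expected number of faults therefore grows linearly in $n$, and (7) gives $R_n(2)\asymp n$. By Theorem 1, no forecaster is Hannan consistent. ■

**Remark 10** *No program lists exactly the machines that do not halt. Hence any sound and mechanically verifiable sufficient condition for consistency misses some packing problem with regret $O(\sqrt{n\ln N})$. The condition used by György et al. (2010), that copying the same actions from two states changes the loss by a bounded amount, is of this kind. It holds exactly when the loss difference vanishes around every cycle of the graph on pairs of states.*

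## 6. Constant-threshold Experts

We return to the original problem, with item sizes in $(0,1]$. The state $s$ is the free space, initially 1. Opening a new bin costs $s$. If the bin is kept, an item $x\le s$ is packed at no cost, and an item $x>s$ is lost at cost $x$. The expert with threshold $p\in(0,1]$ opens a bin exactly when $s<p$. Its cumulative loss is denoted by $L_{p,n}$.

György et al. (2010, Theorem 5) prove a linear lower bound for algorithms that follow a single threshold on each of $o(n)$ segments. The next theorem holds for all algorithms. Like theirs, the proof uses nested intervals, in the manner of the classical argument for learning thresholds (Littlestone, 1988). The new element is a block of three items that hurts every algorithm and is almost free for the surviving experts.

**Theorem 11** *For every $n\ge3$ and every randomized algorithm for sequential bin packing, there is a sequence of $n$ items with*

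$$\inf_{p\in(0,1]}L_{p,n}\le\frac13\qquad\text{and}\qquad\mathbb E\widehat L_n\ge\frac n6-\frac12.$$

**Proof** We generate $\lfloor n/3\rfloor$ blocks at random and fill the remaining rounds with items of size 1. We maintain an interval $(a,b]$, initially $(0,1/n]$. Let $q$ be its midpoint. With equal probabilities, either

- the next block is $1-q,\ q,\ 1$ and the interval becomes $(a,q]$, or
- the next block is $1-q,\ 1,\ 1$ and the interval becomes $(q,b]$.

Take $p$ in the final interval. This expert starts the first block with an empty bin and, by induction, every later block with a full bin. So it packs $1-q$ into an empty bin at no cost. In a block of the first kind $p\le q$, so it keeps the bin, fills it with $q$, and packs the item 1 into a new bin at no cost. In a block of the second kind $p>q$, so it closes the bin at cost $q$ and packs the two items 1 at no further cost. Hence $L_{p,n}\le\lfloor n/3\rfloor/n\le1/3$ for every realization.

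After the first item of a block, the algorithm's bin is nonempty, whether or not that item was lost. The kind of the block is independent of all that the algorithm has seen, including the advice, which is a function of past items.

If the algorithm keeps its bin, then with probability $1/2$ the next item is 1 and is lost. If it opens a bin, then with probability $1/2$ the next item is $q$. In the third round it must then either close that bin at cost $1-q$ or lose the item 1. In both cases the expected loss in the block is at least $(1-1/n)/2$.

The expected total loss is at least $\lfloor n/3\rfloor(1-1/n)/2\ge n/6-1/2$. Some realization of the sequence gives at least this much. ■

## 7. Conclusions

Adding finitely many states to prediction with expert advice replaces the familiar short list of regret rates by a very rich one. Above $1/2$, and on all of $[0,1]$ when the experts are the constant actions, limit computability is the only restriction on the exponent. A weak form of synchronization characterizes Hannan consistency, but no algorithm can test it, even for problems that differ from sequential bin packing only in the finite table that describes a bin. For sequential bin packing itself, no algorithm has sublinear regret against all constant thresholds, or even a bounded competitive ratio.

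Three questions are not settled here: which exponents below $1/2$ occur for arbitrary experts, which exponents occur for packing problems, and what happens against an adversary who observes the forecaster's actions. The constructions behind Theorems 5, 6 and 9 depend on the adversary being oblivious.

## References

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *Proceedings of the 29th International Conference on Machine Learning*, 2012.

R. J. Aumann and M. B. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39:967–997, 2014.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

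K. Bhatia and K. Sridharan. Online learning with dynamics: a minimax perspective. In *Advances in Neural Information Processing Systems 33*, 2020.

V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Emek, R. Lavi, R. Niazadeh, and Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. In *Advances in Neural Information Processing Systems 33*, 2020.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proceedings of the 23rd Conference on Learning Theory*, pages 132–143, 2010.

A. György, G. Lugosi, and Gy. Ottucsák. On-line sequential bin packing. *Journal of Machine Learning Research*, 11:89–109, 2010.

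M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171:2011–2038, 2010.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *Proceedings of the 30th International Conference on Algorithmic Learning Theory*, 2019.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

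N. Merhav, E. Ordentlich, G. Seroussi, and M. J. Weinberger. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 48:1947–1958, 2002.

T. Meyerovitch. Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. *Inventiones Mathematicae*, 184:567–589, 2011.

E. Milman. Approachable sets of vector payoffs in stochastic games. *Games and Economic Behavior*, 56:135–147, 2006.

M. Nakamura, K. Ito, and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.

Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
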